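# Dynamic pricing with finite price sets: in long seasons the inventory determines the regret exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller has $x$ units to sell in each of $n$ seasons of $T$ periods, and chooses from a fixed finite set of at least two prices. Demand per period is Bernoulli, with unknown and arbitrary price-dependent parameters. Avramidis and den Boer (2021) obtained regret $O((n^2\log n)^{1/3})$ in this model, and asked for a better rate and for a lower bound. We show that the minimax regret is at least of order $n^{x/(2x+1)}+\sqrt{n/T}$ and at most of order $n^{x/(2x+1)}+\sqrt{n\log(2T)/T}$, with constants that depend only on $x$ and the prices. Once $T\ge n^{1/(2x+1)}\log(2n)$, the exact order is therefore $n^{1/3}$ for one unit, $n^{2/5}$ for two units, and so on, always below the bandit rate $\sqrt n$. When mean demand per season is bounded, we also determine the worst-case regret of their explore-then-commit strategy. With the best exploration length it has order $n^{(2x+1)/(3x+2)}+(n/T)^{2/3}$.

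**Keywords** Dynamic pricing · Markov decision process · Minimax regret · Bid price · Margin condition

## 1 Introduction

### 1.1 Background

Many sellers repeatedly offer a small stock that perishes at a deadline. The best price then depends on the remaining time and stock, and on a demand function that must be learned from sales. Avramidis and den Boer (2021) study this problem with a finite price set and no assumption on the purchase probabilities. Their strategy explores for some seasons and then follows the solution of a sample dynamic program. Its regret over $n$ seasons is $O((n^2\log n)^{1/3})$.

They assess this bound in their Sect. 4.2 through the case $T=1$, which is a multi-armed bandit. There, explore-then-commit strategies have regret of order $n^{2/3}$, and the best strategies have regret of order $\sqrt n$. They also suggest that the regret must grow linearly in $T$, and leave the optimal rate open.

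One might expect $\sqrt n$ to be the whole answer. However, the bandit case says little about a season in which a few units are sold over many periods. Such a season turns out to be easier, by an amount that depends on the number of units.

### 1.2 Overview of contributions

Fix the inventory $x$ and at least two prices. Let $\mathcal R^*_{n,T}$ be the minimax regret over all vectors of purchase probabilities, when demand is observed only while stock remains. Theorems 1 and 2 show that, for all $n,T\ge1$,

$$n^{\frac{x}{2x+1}}+\sqrt{\frac nT}\;\lesssim\;\mathcal R^*_{n,T}\;\lesssim\;n^{\frac{x}{2x+1}}+\sqrt{\frac{n\log(2T)}{T}}, \tag{1}$$

with constants depending only on $x$ and the prices. For fixed $T$ the order is $\sqrt n$. For $T\ge n^{1/(2x+1)}\log(2n)$ it is exactly $n^{x/(2x+1)}$. In between, the two sides differ by at most a factor of order $\sqrt{\log(2T)}$. In particular, with fixed inventory, longer seasons do not raise the order of the minimax regret.

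The exponent has a simple interpretation. Two prices earn nearly the same only when the *bid price*, the value of the marginal unit, is near a point at which they tie. With $x$ units and a fraction $s$ of the season left, the bid price can be of order $s^x$. It then stays within $\eta$ of zero for a fraction $\eta^{1/x}$ of the season. Ignoring a relative demand difference $\eta$ thus costs about $n\eta^{1+1/x}$, while resolving it costs about $1/\eta$. These costs balance at $n^{x/(2x+1)}$.

The main work is to show that no demand vector is substantially harder, even when its coordinates have very different magnitudes or are close to one. This is Proposition 2, a stability bound for the dynamic program that is uniform in $T$.

Theorem 3 concerns the strategy of Avramidis and den Boer (2021). Under a bound on mean demand per season, it gives the order of the worst-case regret for every exploration length. In long seasons the best exponent is $(2x+1)/(3x+2)$, which is below $2/3$ but above the minimax exponent.

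### 1.3 Related literature

The closest work besides Avramidis and den Boer (2021) is den Boer and Zwart (2015). They obtain regret $O(\log^2 n)$ over repeated seasons, with continuous prices and a two-parameter demand model. Besbes and Zeevi (2009) and Babaioff et al. (2015) treat one season with a large inventory.

General methods for episodic Markov decision processes, such as that of Azar et al. (2017), apply to our model. They give regret $\sqrt n$ up to logarithms, with factors polynomial in $T$. Singla and Wang (2023) obtain a similar rate for one unit and non-identical buyers with regular valuations. Shimizu et al. (2024) allow demand to vary within the season and prove a lower bound of order $\sqrt n$, using demand that is concentrated in a few periods. We know of no earlier regret bound for the present model whose exponent depends on the inventory.

Fast rates under a *margin condition*, which says that near-ties are rare, are well known. Farahmand (2011) and Hu et al. (2021) show that a margin exponent $\alpha$ turns an error $\eta$ in a value function into a loss of order $\eta^{1+\alpha}$. Goldenshluger and Zeevi (2009) study a bandit with covariates under such a condition, assuming also that each arm is optimal with positive probability. We assume neither condition. Lemma 1 derives a margin property with $\alpha=1/x$ from the inventory dynamics.

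Our strategy uses optimism, with a bonus tuned to the horizon to avoid a factor $\log n$, in the spirit of Audibert and Bubeck (2009). Treating small and large estimation errors separately resembles the clipping argument of Simchowitz and Jamieson (2019). The lower bounds use standard two-point testing (Lattimore and Szepesvári 2020).

**The remainder of this paper** Section 2 gives the model and Sect. 3 the strategy. Section 4 proves (1), Sect. 5 treats explore-then-commit, and Sect. 6 discusses what remains open.

**Notation** We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that depends only on $x$ and the price set, and $a\asymp b$ if $a\lesssim b\lesssim a$. Further, $z^+:=\max\{z,0\}$, and $\|\cdot\|$ is the maximum norm.

## 2 Problem formulation

**Basic elements** There are $\kappa\ge2$ prices, scaled so that $0<p_1<\dots<p_\kappa=1$. Action $a\in\{1,\dots,\kappa\}$ offers price $p_a$ and sells one unit with probability $\lambda_a$, independently of the past. The shutoff action $0$ has $p_0=\lambda_0=0$. The vector $\boldsymbol\lambda\in\boldsymbol\Lambda:=[0,1]^\kappa$ is unknown. Put $\delta:=\min_{1\le i\le\kappa}(p_i-p_{i-1})\le1/2$.

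Each of $n$ seasons has $T$ periods and starts with $x\ge1$ units. Unsold units perish. The *state* $(t,c)$ records the remaining periods and units. A period is *active* if $c\ge1$. In other periods the shutoff action is forced, as it is in the strategy of Avramidis and den Boer (2021); see Remark 1. We write $A_u$ and $D_u$ for the action and demand in period $u$.

A *strategy* may use the whole history and may randomize. A *policy* $\pi=(\pi_{t,c})$ assigns an action to each state.

**Optimal solution under full information** For $z\in[0,1]$ define

$$H(z):=\max_{0\le a\le\kappa}\lambda_a(p_a-z),\qquad g_a(z):=H(z)-\lambda_a(p_a-z).$$

Action $a$ is *optimal at* $z$ if $g_a(z)=0$. The function $H$ is convex, nonincreasing and $\|\boldsymbol\lambda\|$-Lipschitz, and $H(1)=0$.

Let $V_{t,c}$ be the optimal expected revenue from state $(t,c)$, for any $t\ge0$ and $0\le c\le x$. The bid prices are $z_{t,c}:=V_{t,c}-V_{t,c-1}$ for $c\ge1$, with the convention $z_{t,0}:=1$. Put $h_{t,c}:=H(z_{t,c})$ and $\Phi(v,w):=v+H(v)-H(w)$. For $c\ge1$ the dynamic program reads

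$$V_{t+1,c}=V_{t,c}+h_{t,c},\qquad z_{t+1,c}=\Phi(z_{t,c},z_{t,c-1}). \tag{2}$$

The optimal policy $\pi(\boldsymbol\lambda)$ uses, in state $(t+1,c)$, the smallest $a\ge1$ that is optimal at $z_{t,c}$.

The map $\Phi$ is nondecreasing in each argument, and $\Phi(v,v)=v$. Induction therefore gives the familiar monotonicity $0\le z_{t,c}\le z_{t+1,c}\le z_{t,c-1}\le1$ (cf. Gallego and van Ryzin 1994). Hence $h_{t,c}$ is nonincreasing in $t$ and nondecreasing in $c$, and

$$t\,h_{t,c}\le\sum_{s<t}h_{s,x}=V_{t,x}\le x. \tag{3}$$

Since $z_{t+1,c}\le z_{t,c}+h_{t,c}$, every action $a$ satisfies

$$h_{t+1,c}\ge\lambda_a(p_a-z_{t,c})-\lambda_ah_{t,c}. \tag{4}$$

In particular, $h_{t+1,c}\ge(1-\lambda_b)h_{t,c}$ if $b$ is optimal at $z_{t,c}$.

**Performance measure** The regret $\mathcal R_n(\sigma;\boldsymbol\lambda)$ is $nV_{T,x}$ minus the expected revenue of the strategy $\sigma$. The minimax regret is $\mathcal R^*_{n,T}:=\inf_\sigma\sup_{\boldsymbol\lambda\in\boldsymbol\Lambda}\mathcal R_n(\sigma;\boldsymbol\lambda)$.

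If an active period $u$ has state $(t+1,c)$, write $z_u:=z_{t,c}$. Telescoping the values along a sample path gives

$$\mathcal R_n(\sigma;\boldsymbol\lambda)=\mathbb E\sum_{u\text{ active}}g_{A_u}(z_u). \tag{5}$$

Let $L(\pi)$ be the regret of a policy $\pi$ in one season, and let $Q_{t,c}$ be the probability that it visits $(t,c)$. Summing over $0\le t<T$ and $1\le c\le x$, we have

$$L(\pi)=\sum_{t,c}Q_{t+1,c}\,g_{\pi_{t+1,c}}(z_{t,c}),\qquad \sum_{t,c}Q_{t+1,c}\,\lambda_{\pi_{t+1,c}}\le x. \tag{6}$$

The second sum is the expected number of sales.

## 3 Proposed pricing strategy

The strategy solves one dynamic program per season, using optimistic estimates. For a parameter $r\ge1$, define the bonus $\beta(v):=r^{1/2}(v+r)^{1/4}$.

STRATEGY $\sigma^*(r)$.

**Step 1 (Initialization).** In each season $s\le\min\{\kappa,n\}$, offer $p_s$ in every active period.

**Step 2 (Estimation).** At the start of season $s>\kappa$, let $N_i$ be the number of past offers of $p_i$, and $S_i$ the number of resulting sales. Set

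$$U_i:=\min\Big\{1,\ \frac{S_i+\beta(\min\{S_i,N_i-S_i\})}{N_i}\Big\},\qquad i=1,\dots,\kappa.$$

**Step 3 (Pricing).** Apply the policy $\pi(\boldsymbol U)$ throughout season $s$.

The bonus is based on the rarer of the two outcomes. This is needed because, in a long season, a purchase probability close to one must be estimated with small relative error in $1-\lambda_i$.

## 4 Performance analysis

### 4.1 Upper bound

**Theorem 1** *For all $n,T\ge1$, with $r:=n^{x/(2x+1)}+\sqrt{n\log(2T)/T}$,*

$$\sup_{\boldsymbol\lambda\in\boldsymbol\Lambda}\mathcal R_n(\sigma^*(r);\boldsymbol\lambda)\lesssim r.$$

We first bound the estimation error and then its effect on revenue. We may assume that the $k$th offer of $p_i$ returns the $k$th term of an i.i.d. Bernoulli($\lambda_i$) sequence, with partial sums $S_i(N)$. Put $\nu_i:=\min\{\lambda_i,1-\lambda_i\}$ and

$$\xi_i(N):=\frac{\big(|S_i(N)-N\lambda_i|-\beta(N\nu_i)/2\big)^+}{N\nu_i},$$

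with $\xi_i(N):=0$ if $\nu_i=0$.

**Proposition 1** (Estimation error) *For each $i$ and $r\ge1$, we have $\mathbb E\big[\min\{1,\sup_{N\ge1}\xi_i(N)\}^2\big]\lesssim r^{-2}$.*

*Proof of Proposition 1* Assume $\nu_i>0$. For $j\ge0$ and $R=2^jr$, consider the block of all $N$ with $R\le N\nu_i+r<2R$. A binomial variable with variance $v$ has eighth central moment $O(v+v^4)$, and this is $O(R^4)$ on the block.

If $\xi_i(N)>\eta$ on the block, then $|S_i(N)-N\lambda_i|$ exceeds $r^{1/2}R^{1/4}/2$. For $j\ge1$ it also exceeds $\eta R/2$. Doob's maximal inequality gives

$$\mathbb P\Big(\sup_N\xi_i(N)>\eta\Big)\lesssim r^{-2}+\sum_{j\ge1}\min\Big\{\frac{(2^jr)^2}{r^4},\frac1{\eta^8(2^jr)^4}\Big\}\lesssim r^{-2}+(r\eta)^{-8/3}.$$

Multiply by $2\eta$ and integrate over $[1/r,1]$. The interval $[0,1/r]$ contributes at most $r^{-2}$. □

Call $\boldsymbol\lambda'$ *$\eta$-close* to $\boldsymbol\lambda$ if $|\lambda'_a-\lambda_a|\le\eta\lambda_a(1-\lambda_a)$ for all $a$. Primes will mark quantities computed under $\boldsymbol\lambda'$. For $\eta\le1/4$, closeness implies $\lambda'_a(1-\lambda'_a)\ge(1-\eta)\lambda_a(1-\lambda_a)$, so $\boldsymbol\lambda$ is in turn $2\eta$-close to $\boldsymbol\lambda'$. Define

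$$\omega:=\min\Big\{\frac{\log(2T)}T,\ \|\boldsymbol\lambda\|(1+T\|\boldsymbol\lambda\|)\Big\},\qquad \psi(\eta):=\eta^{1+1/x}+\omega\eta.$$

**Proposition 2** (Effect of estimation error) *Let $0\le\eta\le1/4$, and let $\boldsymbol\lambda'$ be $\eta$-close to $\boldsymbol\lambda\in\boldsymbol\Lambda$. Then every policy $\pi$ satisfies*

$$L(\pi)\lesssim L'(\pi)+\psi(\eta).$$

The proof uses five lemmas. The first says that the bid price must move while the value is growing. It is the source of the exponent $1/x$.

**Lemma 1** *For $1\le c\le x$, $t\ge0$ and $k\ge2^x$, we have $(k\,h_{t+k,c})^x\lesssim z_{t+k,c}-z_{t,c}$.*

*Proof of Lemma 1* Write $h:=h_{t+k,c}$ and $w:=z_{t+k,c}-z_{t,c}$. By (3), $kh\le x$. It is therefore enough to show, by induction on $c$, that $w\gtrsim(kh)^c$ for $k\ge2^c$.

By (2), $w$ is the sum over $t\le s<t+k$ of the terms $d_s:=h_{s,c}-h_{s,c-1}\ge0$. For $c=1$ each term is at least $h$.

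Let $c\ge2$, $j:=\lfloor k/2\rfloor$ and $I:=\{t+j,\dots,t+k-1\}$. If $h_{t+j,c-1}\le h/2$, then $d_s\ge h/2$ on $I$, so $w\ge kh/4\gtrsim(kh)^c$.

Otherwise the induction hypothesis gives $D:=z_{t+j,c-1}-z_{t,c-1}\gtrsim(kh)^{c-1}$. For $s\in I$, monotonicity gives

$$z_{s,c-1}-z_{s,c}\ge z_{t,c}+D-z_{t+k,c}=D-w.$$

Convexity and $H(1)=0$ imply $H(v)-H(v')\ge H(v)(v'-v)$ for $0\le v\le v'\le1$. Hence $d_s\ge h(D-w)^+$ on $I$, and $w\ge(kh/2)(D-w)$. Therefore $w\ge khD/(2+x)\gtrsim(kh)^c$. □

Suppose that, for all $t$ in a finite set $\mathcal T$, we have $h_{t,c}\ge h>0$ and $z_{t,c}$ lies in a given interval of length $w$. Lemma 1, applied to the first and last elements of $\mathcal T$, gives

$$|\mathcal T|\lesssim1+w^{1/x}/h. \tag{7}$$

The next lemma locates near-ties. For $\ell\in(0,1]$, let $\zeta(\ell)$ be the largest minimizer of $H(z)+\ell z$ on $[0,1]$.

**Lemma 2** *Let $z\in[0,1]$.*

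*(a) For all $\ell\in(0,1]$, $t\ge0$ and $1\le c\le x$, we have $(t\,h_{t,c})^x\lesssim(z_{t,c}-\zeta(\ell))^++e^{-\ell t/4}$.*

*(b) If $\lambda_a>0$, then $\lambda_a(z-\zeta(\lambda_a))^+\lesssim g_a(z)$.*

*(c) Let $b$ be optimal at $z$, let $g_a(z)>0$, and put $\ell:=\max\{\lambda_a,\lambda_b\}$ and $\zeta:=\zeta(\ell)$. Then*

$$|H(z)-H(\zeta)|\le\ell|z-\zeta|\lesssim g_a(z).$$

*Moreover, $z>\zeta$ implies $\lambda_a=\ell$.*

*Proof of Lemma 2* (a) Write $\zeta=\zeta(\ell)$ and $d_{t,c}:=(\zeta-z_{t,c})^+$. The function $H(z)+\ell z$ is nonincreasing on $[0,\zeta]$, so $\Phi(v,w)\ge v+\ell(w-v)$ for $v\le w\le\zeta$. Take $v=\min\{z_{t,c},\zeta\}$ and $w=\min\{z_{t,c-1},\zeta\}$. Monotonicity of $\Phi$ gives

$$d_{t+1,c}\le(1-\ell)d_{t,c}+\ell d_{t,c-1}.$$

Since $d_{t,0}=0$, induction yields $d_{t,c}\le2^c(1-\ell/2)^t$. For $t\ge2^{x+1}$, Lemma 1 gives

$$(t\,h_{t,c})^x\lesssim z_{t,c}-z_{\lfloor t/2\rfloor,c}\le(z_{t,c}-\zeta)^++d_{\lfloor t/2\rfloor,c},$$

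as required. For smaller $t$ use (3).

For (b) and (c), take distinct actions $a,b$ with $\ell=\max\{\lambda_a,\lambda_b\}$, and put $f(z):=\lambda_b(p_b-z)-\lambda_a(p_a-z)$. On $[0,1]$, $f$ differs from $\ell(p_b-p_a)$ by at most $|\lambda_a-\lambda_b|$. Therefore

$$|\lambda_a-\lambda_b|>\delta\ell/2\qquad\text{or}\qquad|f|\ge\delta\ell/2\ \text{ on }[0,1]. \tag{8}$$

In either case, for $z,\zeta\in[0,1]$,

$$0\le f(\zeta)\le f(z)\quad\Longrightarrow\quad f(z)\ge(\delta\ell/2)|z-\zeta|. \tag{9}$$

(b) Let $z>\zeta=\zeta(\lambda_a)$, and choose $b$ optimal at $\zeta$ and immediately to its right. As $\zeta$ is the largest minimizer, $\lambda_b<\lambda_a$. Thus $f$ is increasing, and $0\le f(\zeta)\le f(z)\le g_a(z)$. Apply (9).

(c) Here $g_a(z)=f(z)>0$, so $\ell>0$. If $\lambda_b=\ell$, then $H(v)+\ell v\ge\ell p_b$ for all $v$, with equality at $z$. Hence $z\le\zeta$, and $b$ is optimal at $\zeta$ too. Thus $H(z)-H(\zeta)=\ell(\zeta-z)$ and $0\le f(\zeta)\le f(z)$, and (9) applies.

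If $\lambda_a=\ell>\lambda_b$, then $H(v)+\ell v>H(z)+\ell z$ for $v>z$, so $\zeta\le z$. The definition of $\zeta$ gives $0\le H(\zeta)-H(z)\le\ell(z-\zeta)$, and (b) applies. □

The third lemma bounds the benefit of higher demand by the benefit of a longer season.

**Lemma 3** *If $0\le\eta\le1$ and $\lambda'_a\le\lambda_a+\eta\lambda_a(1-\lambda_a)$ for all $a$, then $V'_{t,c}\le V_{t,c}+\eta t\,h_{t,c}$.*

*Proof of Lemma 3* We first show that $H'(z_{t,c})\le h_{t,c}+\eta h_{t+1,c}$, where $H'$ is the function $H$ for $\boldsymbol\lambda'$. Only actions with $p_a\ge z_{t,c}$ need checking. For such an action put $v:=\lambda_a(p_a-z_{t,c})\in[0,h_{t,c}]$. By (4), $(1-\lambda_a)v\le h_{t+1,c}+(h_{t,c}-v)$. Hence

$$\lambda'_a(p_a-z_{t,c})\le v+\eta(1-\lambda_a)v\le h_{t,c}+\eta h_{t+1,c}.$$

Let $\mathcal B$ be the Bellman operator for $\boldsymbol\lambda'$, and let $V_t:=(V_{t,c})_c$. We have shown that $\mathcal BV_t\le(1-\eta)V_{t+1}+\eta V_{t+2}$. The operator $\mathcal B$ is monotone and convex. Induction and Jensen's inequality thus give $V'_t\le\mathbb E\,V_{t+X_t}$, where $X_t$ is Binomial$(t,\eta)$. Finally, $V_{t+k,c}\le V_{t,c}+k\,h_{t,c}$ for all $k\ge0$. □

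Under the assumptions of Proposition 2, apply Lemma 3 in both directions, at inventories $c$ and $c-1$. This gives

$$|z_{t,c}-z'_{t,c}|\le3\eta t\max\{h_{t,c},h'_{t,c}\}. \tag{10}$$

**Lemma 4** *Under the assumptions of Proposition 2, let $F\in[0,2x]$ be a function of the path of one season under a policy $\pi$. Then $\mathbb EF\lesssim\mathbb E'F+\eta^2$ and $\mathbb E'F\lesssim\mathbb EF+\eta^2$.*

*Proof of Lemma 4* The Bernoulli divergence satisfies $\mathrm{kl}(v,w)\le(v-w)^2/(w(1-w))$. By the chain rule and (6), the Kullback–Leibler divergence between the two path laws is at most $2x\eta^2$, in either order. For $G=F/(2x)$, the Donsker–Varadhan inequality gives

$$\mathbb EG\le2x\eta^2+\log\mathbb E'e^G\le2x\eta^2+(e-1)\mathbb E'G.$$

The other direction is the same. □

The last lemma limits the weight of a single period.

**Lemma 5** *Let $0\le t<T$, $c\ge1$ and $a=\pi_{t+1,c}$, and let $b$ be optimal at $z_{t,c}$. Then*

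$$(1-\min\{\lambda_a,\lambda_b\})\,Q_{t+1,c}\,h_{t,c}\le L(\pi)+x/T.$$

*Proof of Lemma 5* Fix $0\le s\le T$. In a season of $T+1$ periods, follow $\pi$ for $T-s$ periods as though the season had length $T$, and then price optimally. Since $V_{s+1,c}=V_{s,c}+h_{s,c}$, this earns at least $V_{T,x}-L(\pi)+Q_{s,c}h_{s,c}$. It earns at most $V_{T+1,x}\le V_{T,x}+x/T$, by (3). Hence

$$Q_{s,c}h_{s,c}\le L(\pi)+x/T.$$

Use this for $s=t$, together with $Q_{t,c}\ge(1-\lambda_a)Q_{t+1,c}$. Use it also for $s=t+1$, together with $h_{t+1,c}\ge(1-\lambda_b)h_{t,c}$. □

*Proof of Proposition 2* Write $L=L(\pi)$ and $L'=L'(\pi)$. As $L\le x$, we may assume that $\eta$ is positive and below a small constant depending on $x$ and the prices.

For a pair $(t,c)$ in (6), write $a=\pi_{t+1,c}$, $Q=Q_{t+1,c}$, $z=z_{t,c}$, $h=h_{t,c}$ and $g=g_a(z)$. Define $z',h',g'$ likewise under $\boldsymbol\lambda'$, and put $\bar h:=\max\{h,h'\}$. Call the pair *critical* if $g>2g'$.

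*Step 1: pairs that are not critical.* These contribute at most $2\sum Qg'$ to $L$. Define

$$F:=\sum_{u\text{ active}}\Big[H'(z'_u)-\lambda'_{A_u}(p_{A_u}-z'_u)^++D_u(z'_u-p_{A_u})^+\Big].$$

By (3), $0\le F\le2x$. Also $\mathbb E'F=L'$, and $\sum Qg'\le2\,\mathbb EF$ because $\boldsymbol\lambda'\le2\boldsymbol\lambda$. By Lemma 4, the contribution is $\lesssim L'+\eta^2$.

*Step 2: critical pairs with a small loss per sale.* Write $\lambda'_a=\theta\lambda_a$ with $|\theta-1|\le\eta$. The definitions give

$$\theta g-g'=\theta h-h'+\lambda'_a(z-z').$$

At a critical pair the left side is at least $g/4$. By (10),

$$g/4+h'\le(1+\eta)h+4\eta\lambda_at\bar h. \tag{11}$$

Suppose first that $\eta\lambda_at\ge1/8$. Then (11) and (3) give $g'\le g\lesssim\eta\lambda_at\bar h\lesssim\eta\lambda_a$. Apply Lemma 2(a) and (b) to $\boldsymbol\lambda$ with $\ell=\lambda_a$, and to $\boldsymbol\lambda'$ with $\ell=\lambda'_a$. We get $(t\bar h)^x\lesssim\eta+e^{-\lambda_at/8}\lesssim\eta$, and hence

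$$g\lesssim\lambda_a\eta^{1+1/x}. \tag{12}$$

Suppose instead that $\eta\lambda_at<1/8$. Then (11) gives $\bar h\le3h$. Let $b$ be the smallest action optimal at $z$ under $\boldsymbol\lambda$, and define

$$\ell:=\max\{\lambda_a,\lambda_b\},\qquad\zeta:=\zeta(\ell),\qquad y:=(1+\ell t)h/\ell.$$

Here $\ell>0$ because $g>0$, and $y\le1+x$ because $h\le\ell$. By (10),

$$h'\ge\lambda'_b(p_b-z')\ge(1-\eta)h-4\eta\lambda_bt\bar h.$$

Insert this in (11), and then use Lemma 2(c). For a constant $K_0$ we obtain

$$g\lesssim\eta(1+\ell t)h=\eta\ell y,\qquad|z-\zeta|\le K_0\eta y. \tag{13}$$

In particular, $h>0$. We also have $y^x\lesssim(z-\zeta)^++e^{-\ell t/4}$. This is trivial if $\ell t\le1$. Otherwise it follows from $y\le2th$ and Lemma 2(a).

If $(z-\zeta)^+\ge e^{-\ell t/4}$, then $\lambda_a=\ell$ by Lemma 2(c), and $y^x\lesssim\eta$ by (13). So (12) holds again. By (6), all pairs for which we have proved (12) together contribute $\lesssim\eta^{1+1/x}$.

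Every remaining critical pair satisfies (13) and

$$y\lesssim e^{-\ell t/(4x)}. \tag{14}$$

*Step 3: the remaining pairs.* There are at most $x(\kappa+1)^2$ triples $(c,a,b)$, so we may fix one. This fixes $\ell$ and $\zeta$.

Times with $K_0\eta(1+\ell t)>1/2$ have $\ell t\ge1/(4K_0\eta)$, as $\eta$ is small. By (13) and (14), their contribution is

$$\lesssim\eta\sum_{t:\ \ell t\ge1/(4K_0\eta)}\ell e^{-\ell t/(4x)}\lesssim\eta^2.$$

Let $\mathcal T$ be the set of the other times, and assume that it is nonempty. On $\mathcal T$, Lemma 2(c) and (13) give $|h-H(\zeta)|\le h/2$. The values of $h$ on $\mathcal T$ are therefore within a factor 3 of each other.

Let $t_*:=\max\mathcal T$, let $h_*$ and $y_*$ be the values at $t_*$, and put $\Gamma:=1+\ell t_*$. On $\mathcal T$ we have $h\ge h_*$, $y\le3y_*$ and $g\lesssim\eta\Gamma h_*$. By (7) and (13),

$$|\mathcal T|\lesssim1+(\eta y_*)^{1/x}/h_*.$$

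For small $\eta$, (13) gives $g<\delta\ell/2$. Then (8) implies $\min\{\lambda_a,\lambda_b\}\le1-\delta/2$, and Lemma 5 gives $Qh_*\lesssim\min\{h_*,L+1/T\}$. Consequently

$$\sum_{t\in\mathcal T}Qg\lesssim\eta\Gamma\Big[(\eta y_*)^{1/x}+\sqrt{h_*L}+\min\{h_*,1/T\}\Big].$$

By (14), $h_*\le y_*\lesssim e^{-\Gamma/(4x)}$. So $\Gamma y_*^{1/x}$ and $\Gamma\sqrt{h_*}$ are bounded. Distinguishing whether $\Gamma\le8x\log(2T)$ gives $\Gamma\min\{h_*,1/T\}\lesssim\log(2T)/T$. Also $\Gamma h_*\le(1+T\|\boldsymbol\lambda\|)\|\boldsymbol\lambda\|$. The sum is thus $\lesssim\psi(\eta)+\eta\sqrt L$.

The three steps give $L\lesssim L'+\psi(\eta)+\eta\sqrt L$. The claim follows because $\eta^2\le\psi(\eta)$. □

*Proof of Theorem 1* The first $\kappa$ seasons lose at most $\kappa x$, so assume $n>\kappa$. Let $N_{s,i}$ count the offers of $p_i$ before season $s$, and let $m_{s,i}$ count those during it. For $s>\kappa$ put

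$$\eta_s:=2\max_i\xi_i(N_{s,i})+\frac6r,\qquad e_{s,i}:=\frac{2\beta(N_{s,i}\nu_i)}{N_{s,i}}\,\mathbb 1_{[N_{s,i}\nu_i<r^2]}.$$

*Step 1: one season.* Let $\mathbb E_s$ denote expectation given the history before season $s$. We claim that

$$L(\pi(\boldsymbol U))\lesssim\psi(\min\{1,\eta_s\})+\sum_i\mathbb E_s\min\{x,m_{s,i}e_{s,i}\}. \tag{15}$$

This is trivial if $\eta_s>1/4$, so assume $\eta_s\le1/4$.

Fix $i$, drop the indices, and put $\mu:=N\nu$ and $\tilde S:=\min\{S,N-S\}$. As $\beta(\mu)\le\mu+r$, we have

$$|\tilde S-\mu|\le|S-N\lambda|\le\beta(\mu)/2+\xi\mu\le\tfrac34(\mu+r).$$

Hence $\beta(\mu)/2\le\beta(\tilde S)\le3\beta(\mu)/2$, and

$$\lambda-\xi\nu\le U\le\lambda+\xi\nu+2\beta(\mu)/N.$$

If $\mu\ge r^2$, the last term is at most $3\nu/r$. Define $\lambda'_i:=\min\{U_i,\lambda_i+\eta_s\lambda_i(1-\lambda_i)\}$. Since $\nu_i\le2\lambda_i(1-\lambda_i)$, the vector $\boldsymbol\lambda'$ is $\eta_s$-close to $\boldsymbol\lambda$, and $0\le U_i-\lambda'_i\le e_{s,i}$.

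Mark quantities for $\boldsymbol U$ by a superscript. Lemma 3 with $\eta=0$ gives $V'_{T,x}\le V^U_{T,x}$. Telescoping $V^U$ along a season run with $\pi(\boldsymbol U)$ under $\boldsymbol\lambda'$ then gives

$$L'(\pi(\boldsymbol U))\le\mathbb E'F,\qquad F:=\sum_{u\text{ active}}(U_{A_u}-\lambda'_{A_u})(p_{A_u}-z^U_u).$$

Because $A_u$ is optimal for $\boldsymbol U$, each summand lies between $0$ and $\min\{H^U(z_u^U),e_{s,A_u}\}$. By (3), $0\le F\le\min\{x,\sum_im_{s,i}e_{s,i}\}$. Lemma 4 and Proposition 2 now give (15).

*Step 2: the first term of (15).* Note that $1+1/x\le2$. By Proposition 1 and Jensen's inequality, the expected sum of this term over all seasons is

$$\lesssim n\psi(1/r)=nr^{-1-1/x}+n\omega/r\le2r.$$

*Step 3: the second term of (15).* Fix $i$, and put $N_-:=N_{\kappa+1,i}\ge1$ and $N_+:=N_{n+1,i}$. At most $\log_2(N_+/N_-)$ seasons $s>\kappa$ have $m_{s,i}>N_{s,i}$.

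Consider any other season with $e_{s,i}>0$. Each integer $N\in(N_{s,i},N_{s+1,i}]$ then satisfies $N\nu_i\le2r^2$ and

$$e_{s,i}\le4\beta(N\nu_i)/N\le4r^{3/4}N^{-1}+4r^{1/2}\nu_i^{1/4}N^{-3/4}.$$

Summing over $N$ gives

$$\sum_{s>\kappa}\min\{x,m_{s,i}e_{s,i}\}\lesssim r+r^{3/4}\log(N_+/N_-).$$

Let $J:=\min\{T,1/\lambda_i\}$. At most $nx$ units are sold, so $\mathbb EN_+\le nxJ$ and $\mathbb E\log(N_+/J)\le\log(nx)$.

If $\lambda_i=0$, then $N_-=J$. Otherwise $N_-\ge\min\{T,G\}$, where $G$ is the index of the first success for price $i$. Since $\mathbb P(\lambda_iG\le v)\le v$, we have

$$\mathbb E\log(J/N_-)\le\mathbb E\big(-\log(\lambda_iG)\big)^+\le1.$$

Thus $\mathbb E\log(N_+/N_-)\lesssim\log(2n)$. Finally, $r^{3/4}\log(2n)\lesssim r$ because $r\ge n^{1/3}$. □

### 4.2 Strength of bound

The lower bound holds for every price set. It uses only demand vectors that are nonincreasing in price, with mean demand per season of constant order.

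**Theorem 2** *For all $n,T\ge1$ and every strategy $\sigma$, there is a vector $\boldsymbol\lambda$ with $1/2\ge T\lambda_1\ge T\lambda_2\ge\delta/4$ and $\lambda_i=0$ for $i>2$ such that*

$$\mathcal R_n(\sigma;\boldsymbol\lambda)\gtrsim n^{x/(2x+1)}+\sqrt{n/T}.$$

For $0<q\le1/(4T)$ and $0<\eta\le\delta/2$, define

$$\boldsymbol\lambda^\pm:=\big(q(1\pm\eta),\ qp_1/p_2,\ 0,\dots,0\big),\qquad\gamma:=q\eta p_1/2.$$

Both vectors are nonincreasing, since $p_1/p_2\le1-\delta$. Their entries are at most $2q\le1/(2T)$. So under any strategy, each season has no sale with probability at least $1/2$. One offer of $p_1$ carries divergence $\mathrm{kl}(\lambda_1^-,\lambda_1^+)\le8q\eta^2$, and other actions carry none.

**Lemma 6** *Let $m\in\{1,\dots,T\}$ satisfy $(2q(m-1))^x\le\eta p_1/4$. Under $\boldsymbol\lambda^-$, we have $g_1(z)\ge\gamma$ for all $z\in[0,1]$. Under $\boldsymbol\lambda^+$, we have $g_a(z_{t,x})\ge\gamma$ for all $a\ne1$ and $0\le t<m$.*

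*Proof of Lemma 6* Under $\boldsymbol\lambda^-$, comparison with action 2 gives $g_1(z)\ge q\eta p_1+(\lambda_1-\lambda_2)z\ge\gamma$.

Under $\boldsymbol\lambda^+$, (2) gives $z_{t+1,c}-z_{t,c}\le2q\,z_{t,c-1}$. Hence $z_{t,c}\le2qt\,z_{t,c-1}$, and $z_{t,x}\le(2qt)^x\le\eta p_1/4$ for $t<m$. At these times $\lambda_1(p_1-z_{t,x})\ge qp_1+\gamma$, whereas $\lambda_a(p_a-z_{t,x})\le qp_1$ for $a\ne1$. □

*Proof of Theorem 2* Put $r_0:=\max\{n^{x/(2x+1)},\sqrt{n/T}\}$, and choose

$$q=\frac1{4T},\qquad\eta=\frac\delta{2r_0},\qquad m=\big\lceil T(\eta p_1/4)^{1/x}\big\rceil.$$

Lemma 6 applies. Since $\max\{n/T,nr_0^{-1/x}\}=r_0^2$, we have $r_0^2\lesssim nm/T\le2r_0^2$. Therefore

$$nm\gamma\asymp r_0,\qquad nmq\eta^2\le1/32.$$

Let $N$ be the total number of offers of $p_1$. If $\mathbb E^-N\ge nm/100$, then (5) and Lemma 6 give regret at least $nm\gamma/100$ under $\boldsymbol\lambda^-$.

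Otherwise $\mathbb P^-(N>nm/8)\le0.08$, and the divergence between the two laws of the history is at most $8q\eta^2\,\mathbb E^-N\le1/400$. By Pinsker's inequality, $\mathbb P^+(N>nm/8)\le0.12$.

Let $W$ count the seasons without a sale. From $W\le n$ and $\mathbb E^+W\ge n/2$ we get $\mathbb P^+(W\ge n/4)\ge1/3$. Each such season visits the $m$ states $(t+1,x)$ with $t<m$. So with $\mathbb P^+$-probability at least $1/5$, at least $mW-N\ge nm/8$ of these visits use an action other than 1. By (5) and Lemma 6, the regret under $\boldsymbol\lambda^+$ is at least $nm\gamma/40$. □

Theorems 1 and 2 prove (1). If $T\ge n^{1/(2x+1)}\log(2n)$, then $\log(2T)/T\lesssim n^{-1/(2x+1)}$. This gives the following exact order.

**Corollary 1** *If $T\ge n^{1/(2x+1)}\log(2n)$, then $\mathcal R^*_{n,T}\asymp n^{x/(2x+1)}$.*

## 5 Extension

We now consider the strategy $\sigma(\tau)$ of Avramidis and den Boer (2021). Across the active periods of the first $\tau$ seasons, it cycles through $p_1,\dots,p_\kappa$. It then computes the vector $\widehat{\boldsymbol\lambda}$ of sample means, with zero for an untried price, and applies $\hat\pi:=\pi(\widehat{\boldsymbol\lambda})$ in all later seasons. Their Proposition 2 states, in our normalization, that

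$$L(\hat\pi)\le4T\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda\|. \tag{16}$$

Fix $M\ge1$, and let $\boldsymbol\Lambda_M:=\{\boldsymbol\lambda\in\boldsymbol\Lambda:T\|\boldsymbol\lambda\|\le M\}$. On this class, mean demand per season is at most $M$ at every price. In this section, constants may also depend on $M$.

**Theorem 3** *Put $\varepsilon_\tau:=\tau^{-(x+1)/(2x+1)}+1/(T\sqrt\tau)$. For all $T\ge1$ and $1\le\tau\le n$,*

$$\sup_{\boldsymbol\lambda\in\boldsymbol\Lambda_M}\mathcal R_n(\sigma(\tau);\boldsymbol\lambda)\asymp\tau+(n-\tau)\varepsilon_\tau.$$

*The minimum over $\tau$ has order $n^{(2x+1)/(3x+2)}+(n/T)^{2/3}$.*

*Proof of Theorem 3* The second statement follows by minimizing the first.

*Step 1: upper bound.* Exploration loses at most $x\tau$, so it suffices to show that $\mathbb EL(\hat\pi)\lesssim\varepsilon_\tau$. We may assume $\tau\ge8M\kappa$ and $\ell:=\|\boldsymbol\lambda\|>0$. Put $\Delta:=\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda\|$.

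Given the past, a season has at least $T/(2M)$ active periods with probability at least $1/2$. Let $\mathcal E$ be the event that at least $\tau/4$ exploration seasons do so. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le e^{-\tau/8}\lesssim\varepsilon_\tau$.

On $\mathcal E$, each price is offered at least $\lfloor\tau T/(8M\kappa)\rfloor\gtrsim\tau T$ times. Doob's $L^2$ inequality for the reversed martingales $S_i(N)/N$ gives

$$\mathbb E\big[\Delta^2\mathbb 1_{[\mathcal E]}\big]\lesssim\ell/(\tau T). \tag{17}$$

By (16), $\mathbb E[L(\hat\pi)\mathbb 1_{[\mathcal E]}]\lesssim\sqrt{T\ell/\tau}$. This is $\lesssim\varepsilon_\tau$ if $T\le4M$ or $T\ell\le\tau^{-1/(2x+1)}$.

Assume that neither holds, so that $\ell\le1/4$. We claim that

$$L(\hat\pi)\lesssim(\Delta/\ell)^{1+1/x}+\Delta. \tag{18}$$

Put $\theta:=p_1e^{-4M}/6$. The claim is trivial if $\Delta>\theta\ell/8$. Otherwise $\ell/2\le\|\widehat{\boldsymbol\lambda}\|\le2\ell$, and (4), applied to $\widehat{\boldsymbol\lambda}$, gives

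$$\hat h_{t,c}\ge(1-2\ell)^Tp_1\ell/2\ge3\theta\ell\qquad(t\le T,\ c\ge1).$$

Set $\lambda'_a:=\lambda_a$ if $\lambda_a<\theta\ell$, and $\lambda'_a:=\widehat\lambda_a$ otherwise. Where $\boldsymbol\lambda'$ and $\widehat{\boldsymbol\lambda}$ differ, both are below $2\theta\ell$, which is too small to attain $\hat h_{t,c}$. By induction on $t$, the two dynamic programs have the same values and maximizers up to time $T$. Hence $L'(\hat\pi)=0$.

The vector $\boldsymbol\lambda'$ is $\eta$-close to $\boldsymbol\lambda$ for $\eta=2\Delta/(\theta\ell)\le1/4$, and $\omega\le(1+M)\ell$. So Proposition 2 gives (18). By (17) and Jensen's inequality,

$$\mathbb E\big[L(\hat\pi)\mathbb 1_{[\mathcal E]}\big]\lesssim(\tau T\ell)^{-(x+1)/(2x)}+\sqrt{\ell/(\tau T)}\lesssim\varepsilon_\tau.$$

*Step 2: lower bound.* All the vectors $\boldsymbol\lambda^\pm$ belong to $\boldsymbol\Lambda_M$. First take $\boldsymbol\lambda^-$ with $q=1/(4T)$ and $\eta=\delta/2$. Exploration offers $p_1$ at least $\tau T/(2\kappa)$ times in expectation. By Lemma 6, the regret is $\gtrsim\tau$.

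Next take any $(q,\eta,m)$ allowed in Lemma 6. Every policy visits each state $(t+1,x)$ with probability at least $1/2$. Hence $L^-(\pi)+L^+(\pi)\ge m\gamma/2$ for every $\pi$. If $8\tau Tq\eta^2\le1/2$, the two laws of the exploration data are within total variation distance $1/2$, and so

$$\mathbb E^-L^-(\hat\pi)+\mathbb E^+L^+(\hat\pi)\ge m\gamma/4. \tag{19}$$

The following two choices meet all these conditions:

(i) $\eta=\delta/(2\sqrt\tau)$, $q=1/(4T)$ and $m=1$. Then $m\gamma\asymp1/(T\sqrt\tau)$.

(ii) $\eta=(\delta/2)\tau^{-x/(2x+1)}$, $q=(\eta p_1/4)^{1/x}/(4T)$ and $m=T$. Then $m\gamma\asymp\tau^{-(x+1)/(2x+1)}$.

The worst-case regret is therefore also $\gtrsim(n-\tau)\varepsilon_\tau$. □

**Remark 1** The minimax lower bound $n^{x/(2x+1)}$ persists if the seller may observe demand after a stock-out. Take choice (ii) with $\tau=n$. The divergence of the entire history is then at most $1/2$, whatever prices are offered. Given the past and the seller's randomization, the actions along the sale-free path of a season are fixed. The argument for (19) thus applies to each of the $n$ seasons.

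## 6 Discussion

In long seasons, both the minimax exponent $x/(2x+1)$ and the explore-then-commit exponent $(2x+1)/(3x+2)$ increase with the inventory. The bandit exponents $1/2$ and $2/3$ are their limits as $x\to\infty$.

The constants in our bounds depend on $x$ and on the number and spacing of the prices, and we have not optimized them. The results therefore do not cover inventories or price sets that change with $n$. We also leave open whether the factor $\log(2T)$ in Theorem 1 can be removed.
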